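# Almost-linear-time approximation of the relaxed TGOSPA metric for multiple target tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory generalized optimal sub-pattern assignment (TGOSPA) metric scores a multiple target tracker against the ground truth. For $m$ true and $n$ estimated trajectories over $T$ time steps, its linear programming relaxation has on the order of $Tmn$ variables. Nevelius Wernholm, Wärnsäter, and Ringh gave a linearly convergent method for a regularized version of this program and left explicit complexity bounds open. We give a deterministic algorithm that solves the unregularized program to relative error $\delta$. For every fixed choice of the metric's parameters, it takes time $T(mn)^{1+o(1)}/\delta$ up to logarithmic factors, however small the optimal value is. The algorithm decomposes the assignments over dyadic time intervals and updates each time scale at its own rate. For $m=n$, the dependence on the problem size is almost optimal among deterministic methods that access the data through the cost entries.

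**Index Terms:** Estimation, computational complexity, optimal transport, optimization algorithms.

## I. Introduction

A multiple target tracker can misplace targets, miss them, report false ones, and confuse their identities. The TGOSPA metric [8] accounts for all four errors through one assignment problem per time step, coupled by a switching penalty. Its linear programming (LP) relaxation is also a metric, and it is the version studied here.

The closest earlier work is [12], which treats the LP as a multimarginal optimal transport problem. The resulting Sinkhorn method converges linearly to a solution of an entropy regularized dual [12, Thm. 3], and the best cost stated there for one iteration is $O(Tmn\min(m,n))$. Neither the rate nor the regularization error is quantified, and [12, Rem. 4] asks for explicit bounds.

General methods give polynomial bounds. Known interior point bounds are at least quadratic in the number of variables [5], or contain a power of the treewidth [6], which here grows with $m$ and $n$. Analyses of Sinkhorn-type methods control an additive error, see, e.g., [3], [7], [13]. So do area-convex methods [10], [11], [14]. Applied directly to a penalized form of the LP, they reach error $\delta T(m+n)\max(c,\gamma)^p$ in $\tilde O(Tmn/\delta)$ operations, where $c,\gamma,p$ are the parameters of the metric. For a good tracker, this error can far exceed the quantity being computed. If the only mistake is one track switch, converting it to a relative error costs another factor of order $T(m+n)$.

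In this paper, we obtain relative error $\delta$ on every input, in time
$$
\kappa\,T(mn)^{1+o(1)}/\delta,\qquad \kappa=\min\{1+(c/\gamma)^p,\ 2\min(m,n)\},
$$
up to logarithmic factors. The factor $\kappa$ is bounded once the metric is fixed, and it equals $1.25$ for the parameters used in [12]. The bound is for a new algorithm, not for the Sinkhorn iteration.

The main idea is that the time-varying part of an optimal solution has small mass, since the switching penalty pays for it. Moreover, the constraints can be arranged in levels so that those needing many iterations involve few variables. Two earlier ideas are used to exploit this. Weighting dual variables by primal mass comes from area convexity [14], [10]. Running dual blocks at different rates, with a sum of Bregman divergences in the primal step, is due to Zhang and Jaillet [15]. Their method updates all primal variables in every step, which would cost an extra factor of about $T$ here.

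## II. Background

This section states the problem and the flow result that we use. Vector inequalities, minima of vectors, and $|A|$ for a matrix $A$ are entrywise. For $u\ge0$ and $w>0$, let
$$
\mathrm{KL}(u\|w)=\sum_j\big(u_j\log(u_j/w_j)-u_j+w_j\big).
$$
This function is convex in each argument and is at least $\sum_j(\sqrt{u_j}-\sqrt{w_j})^2$. Real arithmetic, including $\exp$, $\log$, square roots, and rounding, has unit cost.

### A. TGOSPA

Let $V$ consist of the $m\ge1$ ground truths and the $n\ge 1$ estimates. Let $P$ be the set of pairs $\{i,j\}$ of a ground truth and an estimate. Let $E$ consist of $P$ and the singletons $\{v\}$, which represent being unassigned. Thus $|E|\le3mn$. The fractional assignments form the polytope
$$
\mathcal W=\{W\in\mathbb R_+^E: BW=\mathbf 1\},\qquad (BW)_v=\sum_{e\ni v}W_e .
$$

Fix $c,\gamma>0$ and $1\le p<\infty$, and number the time steps $0,\dots,T-1$. If both members of a pair $e$ are alive at time $t$, at distance $d$, then $D^t_e=\min(d,c)^p$. In all other cases, $D_e^t$ is $c^p/2$ times the number of members of $e$ that are alive. The relaxed TGOSPA metric is $(f^*)^{1/p}$, where $f^*$ is the minimum over $\mathcal W^T$ of
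$$
f(W)=\sum_{t=0}^{T-1}\langle D^t,W^t\rangle+\frac{\gamma^p}{2}\sum_{t=1}^{T-1}\sum_{e\in P}|W_e^t-W_e^{t-1}|. \tag{1}
$$
We write $\rho=(c/\gamma)^p$ and $\nu=\min(m,n)$, so that $\kappa=\min\{1+\rho,2\nu\}\ge1$.

### B. Minimum-Cost Flow

Add a hub node to $V$. Regard $\{i,j\}$ as an arc from $i$ to $j$, $\{i\}$ as an arc from $i$ to the hub, and $\{j\}$ as an arc from the hub to $j$. Then $\mathcal W$ is the set of flows with unit supply at each ground truth and unit demand at each estimate, balanced at the hub. In particular, its vertices are binary. We use integrality and path decomposition of flows [1], and the following result.

**Proposition 1** ([4, Thm. 1.1]). *Consider a network with $N$ arcs whose integer demands, capacities, and costs are bounded in absolute value by $U\ge2$. An exact minimum-cost flow can be computed deterministically in time $N^{1+o(1)}\log^2U$.*

## III. A Multiscale Algorithm for the Relaxed TGOSPA Metric

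The derivation has three parts. We rewrite (1) as a penalized problem with one block of penalties per time scale. We then construct a method that updates the blocks at different rates. Finally, we implement its steps efficiently and prove the complexity bound.

Throughout this section, we divide $f$ by $\gamma^p/2$. The switching weight is then $1$, and $0\le D^t_e\le\rho|e|$. We also assume $T=2^H$ with $H\ge1$. Appending time steps with zero costs achieves this, at most doubles $T$, and preserves $f^*$. Removing them from a solution does not increase its cost.

### A. TGOSPA as a Multiscale Penalized Problem

We begin with an exact penalty for the assignment constraints. The first case of the proof adapts the rounding in [2].

**Lemma 1.** *In $O(\kappa Tmn)$ operations, one can compute vectors $\lambda^t\in[-\rho,\rho]^V$ with the following property. Any $W\ge0$, with residuals $r^t=\mathbf 1-BW^t$, can be converted in $O(\kappa Tmn)$ operations into $\hat W\in\mathcal W^T$ such that*
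$$
f(\hat W)\le f(W)+\sum_t\big(\langle\lambda^t,r^t\rangle+2\kappa\|r^t\|_1\big). \tag{2}
$$

*Proof.* We repair each time step separately and drop the index $t$. Changing its pair entries by $\xi$ in $\ell_1$-norm increases the switching cost by at most $2\xi$.

Suppose that $\kappa=1+\rho$, and take $\lambda=0$. Divide each $W_{\{i,j\}}$ by $\max\{1,(BW)_i,(BW)_j\}$. Each $v$ now carries pair mass at most one, so the singleton entries can be chosen to give $\hat W\in\mathcal W$. Let $r_+$ and $r_-$ be the positive and negative parts of $r$. The removed pair mass satisfies $\xi\le\|r_-\|_1$. The increases of the singleton entries sum to at most $\|r_+\|_1+2\xi\le2\|r\|_1$. Hence the cost grows by at most $2(1+\rho)\|r\|_1$.

Suppose instead that $\kappa=2\nu$. In $O(\nu mn)$ operations, the Hungarian method gives a minimizer $M$ of $\langle D,\cdot\rangle$ over $\mathcal W$ and an optimal dual $\lambda$. The reduced cost $R=D-B^\top\lambda$ is non-negative and vanishes where $M>0$. The singleton entries of $R$ give $\lambda_v\le\rho$. Each $v$ belongs to some $e$ with $R_e=0$, which then gives $\lambda_v\ge-\rho$.

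Decompose the signed flow $M-W$ into simple paths and cycles that agree with it in sign on every arc. The paths have total weight at most $\|r\|_1$. Each path or cycle has at most $2\nu$ pair arcs and two other arcs, so the decomposition takes $O(\nu mn)$ operations. Let $\hat W$ be $W$ plus the paths. Then $B\hat W=\mathbf 1$, and each $\hat W_e$ lies between $W_e$ and $M_e$. Thus $\hat W\ge0$, and entries increase only where $R_e=0$. It follows that
$$
\langle D,\hat W\rangle\le\langle R,W\rangle+\langle\lambda,\mathbf 1\rangle=\langle D,W\rangle+\langle\lambda,r\rangle .
$$
Finally, $\xi\le2\nu\|r\|_1$, which proves (2). ∎

Call an interval *dyadic* if it is obtained by halving $\{0,\dots,T-1\}$ one or more times. We split the assignments into a static part $S\in\mathbb R^E$ and one part $x^I\in\mathbb R^E$ for each dyadic interval $I$:
$$
W^t=S+\sum_{I\ni t}x^I. \tag{3}
$$
Let $\sigma\le1/4$ be a power of two, to be chosen later. With $b\in\mathbb R^V$ and $z=(x,b)$, the feasible set is
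$$
\mathcal Z=\{(S,z): S\ge0,\ x\ge0,\ b\ge\sigma\mathbf 1,\ BS+b=\mathbf 1\}.
$$
Since $S$ cancels in differences of (3), the following rules define matrices $A_0,\dots,A_H$ acting on $z$ alone.

- For $h<H$, the vector $A_hz$ lists $\frac13B(W^t-W^{t-2^h})$ for all odd multiples $t<T$ of $2^h$.
- The vector $A_0z$ also lists $(W_e^t-W_e^{t-1})/(6\kappa)$ for $e\in P$ and $1\le t<T$.
- $A_Hz=\frac13\big(b-B\sum_{I\ni0}x^I\big)$, which equals $r^0/3$ on $\mathcal Z$.

None of these matrices has a zero row. With $\Lambda_h=6\kappa2^h$, define
$$
g(S,z)=\sum_t\big(\langle D^t,W^t\rangle+\langle\lambda^t,r^t\rangle\big),\qquad
F(S,z)=g(S,z)+\sum_{h=0}^H\Lambda_h\|A_hz\|_1 .
$$
The function $g$ is affine. Let $J_h$ consist of the coordinates of $b$ and of those $x^I$ for which $I$ starts at a multiple of $2^h$. Then $J_0\supseteq\dots\supseteq J_H$, and $J_0$ contains all coordinates of $z$.

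**Theorem 1.** *The penalized problem has the following properties.*

1. *Each column of $A_h$ has at most four nonzero entries and $\ell_1$-norm at most one. The columns outside $J_h$ vanish, and $|J_h|\le(h+3)2^{-h}T|E|$.*
2. *For $(S,z)\in\mathcal Z$, applying Lemma 1 to (3) gives $f(\hat W)\le F(S,z)$.*
3. *There is $(S^*,z^*)\in\mathcal Z$ with $F(S^*,z^*)=f^*$, $z^*\le\mathbf 1$, and*
$$
\|z^*\|_1\le3(H+2)f^*+3\sigma|V|.
$$

*Proof.* For the first claim, let $h<H$. A dyadic interval longer than $2^h$ contains both or neither of the times $t$ and $t-2^h$ compared in $A_h$. Any other dyadic interval contains no multiple of $2^h$ except possibly its starting point. Each such multiple occurs in exactly one comparison. Thus the column of $x_e^I$ receives at most two entries $\pm\frac13$, and none unless it lies in $J_h$. The same conclusion is immediate for $A_H$. The switching rows add at most two entries $\pm1/(6\kappa)$ to each column of $A_0$.

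At most $(h+1)T2^{-h}$ dyadic intervals of length at most $2^h$ start at a multiple of $2^h$, and fewer than $T2^{-h}$ dyadic intervals are longer. Together with $|V|\le|E|$, this bounds $|J_h|$.

For the second claim, let $2^{h(t)}$ be the largest power of two dividing $t\ge1$. Repeating the map $t\mapsto t-2^{h(t)}$ leads from any time $s$ to $0$. It passes through $t\ge1$ exactly when $t\le s<t+2^{h(t)}$. By the triangle inequality,
$$
\sum_s\|r^s\|_1\le T\|r^0\|_1+\sum_{t\ge1}2^{h(t)}\big\|r^t-r^{t-2^{h(t)}}\big\|_1 .
$$
Multiplying by $2\kappa$ shows that $F$ is at least the right-hand side of (2). We also note that $F(S,z)=f(W)$ when $W$ is feasible.

For the third claim, let $W$ be optimal. The singleton entries are determined by the pair entries, and each pair affects two of them. Hence
$$
\Delta:=\sum_{t\ge1}\|W^t-W^{t-1}\|_1\le3f^*. \tag{4}
$$
Let $I'$ denote the interval of which $I$ is a half, and put
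$$
S=\min_tW^t,\qquad x^I=\min_{t\in I}W^t-\min_{t\in I'}W^t,\qquad b=\mathbf 1-BS .
$$
These vectors are non-negative and satisfy (3). For the two halves of $I'$, one of the entries $x_e^I$ is zero and the other is at most the variation of $W_e$ within $I'$. Summing over the $H$ interval lengths gives $\|x\|_1\le H\Delta$. Also, $\|b\|_1=\|B(W^0-S)\|_1\le2\Delta$.

To obtain $b\ge\sigma\mathbf 1$, subtract $\sigma S$ from $S$, add it to $x^I$ for both halves $I$ of the horizon, and update $b$. This leaves $W$ unchanged and adds at most $3\sigma|V|$ to $\|z\|_1$. All entries are at most one, since $W^t\le\mathbf 1$. ∎

*Remark 1.* Level $h$ has weight proportional to $2^h$, but it involves only about a fraction $2^{-h}$ of the variables. We can therefore afford to visit it $2^h$ times as often as level zero. The static part may have mass far greater than $f^*$, so it will not be regularized.

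### B. A Multirate Entropic Method

We first show how to replace one penalty $\|Az\|_1$ by a sequence of linear prices. Let $A$ have no zero row, let its columns have $\ell_1$-norm at most one, and let $z_0,z_1,\dots$ be positive vectors. Set $y_0=0$ and $q_0=\mathbf 1$. For $k\ge1$, define $y_k$ and $q_k$ by normalizing, row by row, the pair
$$
\big(A(z_1+\dots+z_{k-1})+Az_{k-1},\ \ |A|z_{k-1}\big)
$$
to a Euclidean unit vector in $\mathbb R^2$. The price vector is
$$
a_k=A^\top y_k-|A|^\top(q_k-q_{k-1}). \tag{5}
$$
It depends only on $z_0,\dots,z_{k-1}$. Since $\|y_k\|_\infty\le1$ and $0<q_k\le\mathbf 1$, we have $\|a_k\|_\infty\le2$. The next lemma makes no assumption on how the $z_k$ are generated, which will allow us to combine the levels.

**Lemma 2.** *For $z^*\ge0$, define the convex functions*
$$
G_k(z)=\langle a_k,z-z^*\rangle+37\big[\mathrm{KL}(z\|z_{k-1})+\mathrm{KL}(z^*\|z)-\mathrm{KL}(z^*\|z_{k-1})\big].
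$$
*Then, for every $N\ge1$,*
$$
\Big\|A\sum_{k=1}^Nz_k\Big\|_1-N\|Az^*\|_1\le\sum_{k=1}^NG_k(z_k)+37\,\mathrm{KL}(z^*\|z_0)+3\|z^*\|_1 .
$$

*Proof.* Fix a row $i$, and let $\pi_k=(y_k,q_k)$ denote its unit vector. Write $\|\cdot\|$ for the Euclidean norm, and put
$$
\alpha_k=(Az_k)_i,\qquad w_k=(|A|z_k)_i,\qquad s_k=\alpha_1+\dots+\alpha_k,
$$
$$
u_k=(s_k,w_k),\qquad \hat u_k=(s_{k-1}+\alpha_{k-1},w_{k-1}),\qquad
d_k^2=\sum_j|A_{ij}|\big(\sqrt{z_{k,j}}-\sqrt{z_{k-1,j}}\big)^2 .
$$
Thus $s_0=0$, and $\pi_k=\hat u_k/\|\hat u_k\|$ for $k\ge1$. The Cauchy–Schwarz and triangle inequalities give
$$
\max\{|\alpha_k-\alpha_{k-1}|,|w_k-w_{k-1}|\}\le d_k(\sqrt{w_k}+\sqrt{w_{k-1}})\le d_k(2\sqrt{w_{k-1}}+d_k). \tag{6}
$$
In particular, $\|u_k-\hat u_k\|^2\le8d_k^2\max(\|u_k\|,\|\hat u_k\|)$.

Define
$$
\beta_k=\|u_k\|-\langle\pi_k,u_k\rangle,\qquad \beta_k'=\|u_{k-1}\|-\langle\pi_k,u_{k-1}\rangle,
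$$
and note that $\beta_0=0$. For a unit vector $\pi$ and nonzero vectors $u,\hat u$,
$$
\|u\|-\langle\pi,u\rangle=\frac{\|u\|}2\Big\|\pi-\frac u{\|u\|}\Big\|^2,\qquad
\Big\|\frac u{\|u\|}-\frac{\hat u}{\|\hat u\|}\Big\|\le\frac{2\|u-\hat u\|}{\max(\|u\|,\|\hat u\|)} .
$$
These relations give $\beta_k\le16d_k^2$. Comparing both $\pi_k$ and $\pi_{k-1}$ with $u_{k-1}/\|u_{k-1}\|$, the first relation also gives
$$
w_{k-1}(q_k-q_{k-1})^2\le\|u_{k-1}\|\,\|\pi_k-\pi_{k-1}\|^2\le4(\beta_k'+\beta_{k-1}).
$$
Using (6) and $|q_k-q_{k-1}|\le1$, we obtain
$$
(q_k-q_{k-1})(w_k-w_{k-1})\le\tfrac14w_{k-1}(q_k-q_{k-1})^2+5d_k^2\le\beta_k'+\beta_{k-1}+5d_k^2 .
$$
Since $\langle\pi_k-\pi_{k-1},u_{k-1}\rangle=\beta_{k-1}-\beta_k'$, it follows that
$$
\begin{aligned}
y_ks_k-y_{k-1}s_{k-1}&=y_k\alpha_k-(q_k-q_{k-1})w_{k-1}+\beta_{k-1}-\beta_k'\\
&\le y_k\alpha_k-(q_k-q_{k-1})w_k+2\beta_{k-1}+5d_k^2 .
\end{aligned}
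$$
Sum over $k$, and use $|s_N|\le\|u_N\|\le y_Ns_N+w_N+\beta_N$. Then sum over the rows, using the bound on the column norms. This yields
$$
\Big\|A\sum_kz_k\Big\|_1\le\sum_k\big[\langle a_k,z_k\rangle+37\,\mathrm{KL}(z_k\|z_{k-1})\big]+\|z_N\|_1 .
$$
The last term of (5) telescopes, so
$$
\sum_k\langle a_k,z^*\rangle\le N\|Az^*\|_1+\|z^*\|_1 .
$$
Moreover, $\mathrm{KL}(z^*\|z_N/2)\ge0$ implies
$$
\|z_N\|_1\le2\,\mathrm{KL}(z^*\|z_N)+2\|z^*\|_1 .
$$
The last three inequalities prove the claim, because the terms $\mathrm{KL}(z^*\|\cdot)$ in $\sum_kG_k(z_k)$ telescope. ∎

The method takes $KT$ steps, for a positive integer $K$. For level $h$, divide the steps into $2^hK$ consecutive *windows* of length $T/2^h$. Let $z_{h,k}$ be the average of the iterates in window $k$, restricted to $J_h$, and let $z_{h,0}=\sigma\mathbf 1$. Let $a_{h,k}$ be the prices (5) for this sequence and the columns $J_h$ of $A_h$. The objective in step $\ell$ is
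$$
\Psi_\ell(S,z)=g(S,z)+\sum_{h=0}^H\Lambda_h\big[\langle a_{h,k},z_{J_h}\rangle+37\,\mathrm{KL}(z_{J_h}\|z_{h,k-1})\big], \tag{7}
$$
where $k=k(h,\ell)$ is the window of level $h$ that contains $\ell$.

Put $\mu_j=37\sum_{h:\,j\in J_h}\Lambda_h$, and let $\mu=37\sum_h\Lambda_h$ be its value on the coordinates of $b$. Minimizing (7) over $\mathcal Z$ separates into one problem in $(S,b)$ and one scalar problem for each coordinate $j$ of $x$. The latter has the solution
$$
\log z_j=\frac1{\mu_j}\Big(\sum_{h:\,j\in J_h}\Lambda_h\big(37\log z_{h,k-1}-a_{h,k}\big)_j-\frac{\partial g}{\partial z_j}\Big). \tag{8}
$$

> **Algorithm 1: Multirate method for minimizing $F$**
>
> Given $K$ and $\varepsilon\in(0,1)$, set $\eta=(\varepsilon\sigma/|V|)^2/(8\mu)$. For $\ell=1,\dots,KT$:
>
> 1. For each level that begins a window, compute its new prices by (5).
> 2. Obtain $x^\ell$ from (8), recomputing only the coordinates whose data have changed.
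> 3. Find a feasible $(S^\ell,b^\ell)$ that minimizes the remaining part of (7) to within $\eta$.
>
> Return the average $(\bar S,\bar z)$ of all iterates.

**Theorem 2.** *The output of Algorithm 1 lies in $\mathcal Z$ and satisfies*
$$
F(\bar S,\bar z)\le f^*+\frac{720\,\kappa(H+2)^2\log(1/\sigma)}{K}\big(f^*+\sigma T|E|\big)+\varepsilon .
$$
*Apart from line 3, the algorithm uses $O(KH^3Tmn)$ operations.*

*Proof.* Feasibility follows from convexity. Let $(S^\circ,z^\circ)$ be an exact minimizer of $\Psi_\ell$, so that $z^\circ>0$ and $x^\circ=x^\ell$. The function $\Psi_\ell$ is affine plus $\sum_j\mu_jz_j\log z_j$. First-order optimality therefore gives, on $\mathcal Z$,
$$
\Psi_\ell(S,z)\ge\Psi_\ell(S^\circ,z^\circ)+\sum_j\mu_j\mathrm{KL}(z_j\|z_j^\circ). \tag{9}
$$
For scalars in $(0,1]$, we have $\mathrm{KL}(u\|w)\ge(u-w)^2/2$. Applying (9) to the computed iterate thus gives $\|b^\ell-b^\circ\|_\infty\le\sqrt{2\eta/\mu}$.

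Next, apply (9) to the point $(S^*,z^*)$ of Theorem 1. Each function $\mathrm{KL}(b_v^*\|\cdot)$ is $1/\sigma$-Lipschitz on $[\sigma,1]$, so
$$
\Psi_\ell(S^\ell,z^\ell)-\Psi_\ell(S^*,z^*)+\sum_j\mu_j\mathrm{KL}(z_j^*\|z_j^\ell)\le\eta+\frac{|V|\sqrt{2\mu\eta}}\sigma\le\varepsilon .
$$
Let $G_{h,k}$ be the functions of Lemma 2 for level $h$ and the vector $z^*_{J_h}$. The last inequality reads
$$
g(S^\ell,z^\ell)-g(S^*,z^*)+\sum_h\Lambda_hG_{h,k(h,\ell)}(z^\ell_{J_h})\le\varepsilon. \tag{10}
$$
Put $\Gamma=37\,\mathrm{KL}(z^*\|\sigma\mathbf 1)+3\|z^*\|_1$. Jensen's inequality within each window, followed by Lemma 2, gives
$$
\frac1{KT}\sum_\ell G_{h,k(h,\ell)}(z^\ell_{J_h})\ge\frac1{2^hK}\sum_kG_{h,k}(z_{h,k})\ge\|A_h\bar z\|_1-\|A_hz^*\|_1-\frac\Gamma{2^hK}.
$$
Averaging (10) over $\ell$ now yields
$$
F(\bar S,\bar z)\le f^*+6\kappa(H+1)\Gamma/K+\varepsilon .
$$
Let $\phi=f^*+\sigma T|E|$. Theorem 1 gives $\|z^*\|_1\le3(H+2)\phi$ and $\sigma|J_0|\le3\phi$. Since $z^*\le\mathbf 1$, we have $\mathrm{KL}(z^*\|\sigma\mathbf 1)\le\|z^*\|_1\log(1/\sigma)+\sigma|J_0|$. Hence $\Gamma\le120(H+3)\phi\log(1/\sigma)$, and the error bound follows.

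It remains to count operations. The coefficients of $g$ are sums of $D^t-B^\top\lambda^t$ over dyadic intervals and over the horizon, and they take $O(Tmn)$ operations in total. With running sums, one price update at level $h$ costs $O(|J_h|)$.

Let $h$ be the largest level for which a given coordinate of $x$ lies in $J_h$. Its formula (8) involves only the levels $0,\dots,h$, whose windows are unions of windows of level $h$. The coordinate is therefore constant on each window of level $h$. Computing it and adding it to all relevant averages costs $O(H)$ per such window. Averaging $S$ and $b$ costs $O(Hmn)$ per step. The total is
$$
O\Big(HKTmn+H\sum_h2^hK|J_h|\Big)=O(KH^3Tmn). \qquad ∎
$$

### C. Efficient Computation of the Static Part and Total Complexity

Line 3 is a separable convex flow problem. We reduce it to linear flow problems by piecewise linear interpolation, in the spirit of [9].

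**Lemma 3.** *Let $\Psi(S,b)=\langle C,S\rangle+\sum_v\psi_v(b_v)$. Suppose that $\Omega\ge\max(1,\|C\|_\infty)$ and that each $\psi_v$ is convex and $\Omega$-Lipschitz on $[\sigma,1]$. For $\eta\in(0,1)$, put $Q=\log(\Omega|V|/(\sigma\eta))$. Then $\Psi$ can be minimized to within $\eta$, subject to $S\ge0$, $b\ge\sigma\mathbf 1$, and $BS+b=\mathbf 1$, by solving $O(Q)$ minimum-cost flow problems. Each has $O(mnQ)$ arcs and integer data of $O(Q)$ bits.*

*Proof.* Let $\theta$ be the largest power of two not exceeding $\min\{\sigma,\eta/(12\Omega|V|)\}$. We maintain a feasible point $(S,b)$ whose entries are multiples of $\theta$. We start at $(0,\mathbf 1)$, whose optimality gap is at most $2\Omega|V|$.

Let $\tilde\psi_v$ interpolate $\psi_v$ linearly at $\sigma$, $1$, $b_v$, and those points $b_v\pm2^i\theta$, $i=0,1,\dots$, that lie in $[\sigma,1]$. This function is convex and $\Omega$-Lipschitz, has $O(Q)$ pieces, and is at least $\psi_v$. For an optimal point $(S^\circ,b^\circ)$, we claim that
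$$
\tilde\psi_v\Big(\frac{b_v+b_v^\circ}2\Big)\le\frac{\psi_v(b_v)+\psi_v(b_v^\circ)}2+\Omega\theta. \tag{11}
$$
If $|b_v-b_v^\circ|<\theta$, this follows from the Lipschitz bounds. Otherwise, some interpolation point lies between the midpoint and $b_v^\circ$. At that point and at $b_v$, the function $\tilde\psi_v$ lies on or below the chord of $\psi_v$ from $b_v$ to $b_v^\circ$. By convexity, it also does so at the midpoint, which proves (11).

Minimizing the interpolated objective is a flow problem in the network of Section II-B. The supplies and demands are $1-\sigma$, and each piece of $\tilde\psi_v$ gives an extra arc parallel to $\{v\}$. The capacity of this arc is the length of the piece, and its cost is the slope. Round all costs to multiples of $\theta$. This changes the cost of any feasible flow by at most $\theta|V|$. After scaling, the data are integers of $O(Q)$ bits, and we take an integral optimal flow as the next point.

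Comparing this flow with the midpoint of $(S,b)$ and $(S^\circ,b^\circ)$, and using (11), we get
$$
\text{new gap}\le\tfrac12\,\text{old gap}+(\Omega+2)|V|\theta\le\tfrac12\,\text{old gap}+\eta/4 .
$$
After $O(Q)$ rounds, the gap is at most $\eta$. ∎

Theorem 2 contains small additive errors, which matter when $f^*$ is close to zero. In that case, an assignment that is constant in time suffices.

**Lemma 4.** *Let $0<\delta\le1$. One can find a constant sequence $W\in\mathcal W^T$ that satisfies $f(W)\le(1+\delta)f^*$ whenever $f^*\le\delta/12$. This takes $O(Tmn+mn\log|E|)$ operations and $O(\log|E|)$ minimum-cost flow problems, each with $O(mn)$ arcs and integer data of $O(\log(|V|/\delta))$ bits.*

*Proof.* Let $\bar D=\sum_tD^t$ and $U=\min_{M\in\mathcal W}\langle\bar D,M\rangle$. Take an optimal $W$ for (1), and put $S=\min_tW^t$. Write $W^0=\sum_M\omega_MM$ as a convex combination of binary assignments.

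For each $e$ in turn, decrease the weights of assignments with $M_e=1$ until $\sum_M\omega_MM_e\le S_e$. This removes weight at most $W_e^0-S_e$. By (4), the remaining weight is at least $1-3f^*$. Therefore
$$
f^*\ge\langle\bar D,S\rangle\ge(1-3f^*)U .
$$
If $f^*\le\delta/12$, this gives $U\le(1+\delta/3)f^*$.

To approximate $U$, sort the entries of $\bar D$. By bisection, with one flow problem per test, find the least entry $\zeta$ such that some binary assignment uses only entries of size at most $\zeta$. Then $\zeta\le U\le|V|\zeta$. If $\zeta=0$, that assignment is optimal. Otherwise, delete the arcs of cost above $|V|\zeta$, round the other costs up to multiples of $\delta\zeta/(3|V|)$, and solve one more flow problem. The result costs at most $(1+\delta/3)U$. The claim follows from $(1+\delta/3)^2\le1+\delta$. ∎

We can now prove the main result.

**Theorem 3.** *Let $c,\gamma>0$, $1\le p<\infty$, and $0<\delta\le1$, and put*
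$$
\kappa=\min\{1+(c/\gamma)^p,\ 2\min(m,n)\},\qquad L=\log\frac{3Tmn(1+(c/\gamma)^p)}{\delta}.
$$
*There is a deterministic algorithm that, on every input, returns $W\in\mathcal W^T$ with*
$$
f^*\le f(W)\le(1+\delta)f^*.
$$
*It uses $O(\kappa TmnL^6/\delta)$ operations and solves $O(\kappa TL^4/\delta)$ minimum-cost flow problems, each with $O(mnL)$ arcs and integer data of $O(L)$ bits. In particular, the relaxed TGOSPA metric is computed to within a factor $(1+\delta)^{1/p}$ in time*
$$
\kappa\,T(mn)^{1+o(1)}L^{O(1)}/\delta .
$$

*Proof.* Let $\sigma$ be the largest power of two not exceeding $\delta/(12T|E|)$, and take
$$
\varepsilon=\delta^2/24,\qquad K=\big\lceil2880\,\kappa(H+2)^2\log(1/\sigma)/\delta\big\rceil=O(\kappa L^3/\delta).
$$
Run Algorithm 1, form (3) from its output, and repair it by Lemma 1. Also compute the sequence of Lemma 4, and return the cheaper of the two.

If $f^*\le\delta/12$, Lemma 4 gives the error bound. Otherwise, $\sigma T|E|\le f^*$ and $\varepsilon\le\delta f^*/2$. By Theorems 1 and 2, the repaired solution then costs at most $f^*+\delta f^*/2+\delta f^*/2$.

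In line 3, the coefficients of $S$ are bounded by $4\rho T$ in absolute value. The $b$-coordinates of all $z_{h,k}$ lie in $[\sigma,1]$. The derivative of (7) with respect to $b_v$ is thus bounded in absolute value by $\sum_h\Lambda_h(2+37\log(1/\sigma))$. Hence Lemma 3 applies with $Q=O(L)$. It is used $KT$ times, and setting up each flow problem takes $O(mnL)$ operations. The stated counts follow from Theorem 2, and the running time follows from Proposition 1. ∎

*Remark 2.* The flow computations in line 3 can be avoided at the price of an additive error independent of $T$. Fix $S=0$ and $b=\mathbf 1$, and treat the whole horizon as one more dyadic interval. Every step is then given by (8). The construction in Theorem 1 now gives $\|z^*\|_1\le3Hf^*+2|V|$, so the proof of Theorem 2 applies with $\phi=f^*+|V|$. With the parameters above, $O(\kappa TmnL^6/\delta)$ operations give a feasible solution whose cost, in the original units, is at most $(1+\delta)f^*+\delta\gamma^p(m+n)$.

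## IV. A Lower Bound

Both the method of [12] and the method above see the trajectories only through the entries of $D$. For $m=n$ and fixed $c,\gamma,p,\delta$, the next result shows that the running time in Theorem 3 is almost optimal among deterministic methods of this kind. It does not cover methods that use the coordinates of the states or that return only a value. We use the original units of (1).

**Proposition 2.** *Let $m=n\ge64$, and let $T$ be a multiple of $\tau=\lceil8(\gamma/c)^p\rceil$. Suppose that a deterministic algorithm accesses its input through entries of $D$ and always returns $W\in\mathcal W^T$ with $f(W)\le2f^*$. Then it reads more than $Tn^2/(8\tau)$ entries on some input.*

*Proof.* Consider an input in which all trajectories are stationary, always alive, and more than $c$ apart. Suppose that the algorithm reads at most $Tn^2/(8\tau)$ entries and returns $W$.

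Divide time into blocks of length $\tau$. Call a pair *bad* in a block if one of its entries in that block was read, or if its average weight in $W$ over the block exceeds $1/4$. A block with $N$ entries read has at most $N+4n$ bad pairs. The set $P$ is a disjoint union of $n$ perfect matchings, so one of them has at most $N/n+4$ bad pairs. For every other pair of that matching, move the estimate onto the ground truth during the block.

This changes only entries that were not read, so the algorithm still returns $W$. Its cost on the new input is at least $\frac34c^pnT$. On the other hand, using the chosen matching in each block shows that
$$
f^*\le c^p\Big(\frac{nT}8+4T\Big)+\frac{\gamma^pnT}\tau\le\frac5{16}c^pnT .
$$
This contradicts $f(W)\le2f^*$. ∎

## V. Conclusions

For every fixed choice of its parameters, the LP-relaxed TGOSPA metric can be computed to any fixed relative accuracy in time almost linear in the size of the LP. This supplies an explicit complexity bound for the problem of [12], together with a feasible solution of the unregularized program. The results are theoretical: the constants have not been optimized, and the algorithm has not been tested numerically. It remains open whether the factor $\kappa$ can be removed when $c/\gamma$ grows with the input.

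## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NIPS*, 2017.

[3] J. M. Altschuler and E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming*, 199:1107–1178, 2023.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023. arXiv:2309.16629.

[5] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

[6] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *STOC*, 2021.

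[7] J. Fan, I. Haasler, J. Karlsson, and Y. Chen. On the complexity of the optimal transport problem with graph-structured cost. In *AISTATS*, 2022.

[8] Á. F. García-Fernández, A. S. Rahmathullah, and L. Svensson. A metric on the space of finite sets of trajectories for evaluation of multi-target tracking algorithms. *IEEE Transactions on Signal Processing*, 68:3917–3928, 2020.

[9] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.

[10] A. Jambulapati, A. Sidford, and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In *NeurIPS*, 2019.

[11] A. Jambulapati and K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations, 2023. arXiv:2303.15627.

[12] V. Nevelius Wernholm, A. Wärnsäter, and A. Ringh. Fast computation of the TGOSPA metric for multiple target tracking via unbalanced optimal transport, 2025. arXiv:2503.09449.

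[13] G. Peyré. Robust sublinear convergence rates for iterative Bregman projections, 2026. arXiv:2602.01372.

[14] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

[15] J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization, 2025. arXiv:2506.15387.
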